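# Fitting Multi-Axis Gaussian Graphical Models in Nearly Linear Time Without a Low-Rank Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Multi-axis graphical models learn a network for every axis of a dataset, such as its cells and its genes. Their maximum likelihood estimator (MLE) is computed by a full eigendecomposition. Andrew et al. reach quadratic time by keeping only a few eigenvectors, but their eigenvector theorem is proved only when nothing is discarded.

**Results:** We show that the low-rank assumption is unnecessary. On each axis, the MLE is a convex, 1-Lipschitz function of the inverse Gram matrix. A short summary of the spectra determines these functions well enough to recover the MLE in operator norm, with constants independent of the axis lengths. Consequently, for every data matrix with bounded entries, fixed ridge penalty and fixed accuracy, the untruncated estimator and both networks can be computed in time nearly linear in the number of nonzero entries plus the longest axis length $d$. For tensors and shared axes, the cost per nonzero grows by at most a factor $d^{1/3}$.

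**Availability and implementation:** The results are theoretical, and no software accompanies them.

**Supplementary information:** The appendices contain all proofs.

**Keywords:** Gaussian graphical models, multi-axis models, Kronecker sums, stability, scalability

## 1 Introduction

A single-cell RNA-sequencing (scRNA-seq) experiment produces a cells × genes matrix, from which one would like to learn both a gene network and a cell network. Single-axis methods learn the first by treating the cells as independent. Multi-axis methods learn the two together, and extend to tensors and to collections of tensors with axes in common.

**Example 1.** One scRNA-seq matrix has two axes. It is usually sparse, and its cell axis can be hundreds of times longer than its gene axis.

**Example 2.** Two assays of the same cells give two matrices and three axes, one of which is shared.

The standard model, due to Kalaitzis et al. (2013), is

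$$\mathrm{vec}[X]\sim\mathcal N\big(0,(\Psi_1\oplus\Psi_2)^{-1}\big),\qquad \Psi_1\oplus\Psi_2=\Psi_1\otimes I+I\otimes\Psi_2 .$$

The off-diagonal entries of $\Psi_\ell$ are the edge weights of the network on axis $\ell$.

Several algorithms fit this model. TeraLasso (Greenewald et al., 2019), EiGLasso (Yoon and Kim, 2021) and DNNLasso (Lin and Zhang, 2024) iterate on dense $d\times d$ matrices, where $d$ is the longest axis length. GmGM (Andrew et al., 2024a) shows that the MLE has the same eigenvectors as the Gram matrices of the data, so one eigendecomposition per axis suffices. Andrew et al. (2026) use GmGM inside a method for noisy data and report it as one of their bottlenecks.

The most scalable method we know of is that of Andrew et al. (2024b), which keeps the top $r$ eigenvectors and takes $O(rd^2)$ time. It rests on their Theorem 1, which identifies these vectors as eigenvectors of the MLE. The version proved in their appendix requires $r$ to be at least the rank of the Gram matrix, while their existence result, Theorem 2, requires $r$ to be at most that rank. Neither controls the effect of discarding components, and that effect can be large (Section 5.2).

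We strengthen the eigenvector theorem into a description of the whole estimator that can be evaluated without computing the eigenvectors. The resulting algorithm approximates the untruncated MLE in operator norm. For a single matrix it takes nearly linear time, which is faster than the truncated method on sparse or tall data. To our knowledge, it is the first algorithm for this model with such a guarantee that avoids forming $d\times d$ matrices.

The main new ingredient is a stability theorem. For two axes, the eigenvalue equations ask for a table with entries $1/(\lambda_{1i}+\lambda_{2j})$ and prescribed margins. Lyu and Mukherjee (2024) prove stability of such tables for *tame* margins, meaning that the entries stay bounded above and below. Outside that regime, tables of this kind undergo phase transitions (Dittmer et al., 2020). A single dominant principal component destroys tameness, so we cannot assume it. Our theorem holds without tameness, for any number of axes, and controls every eigenvalue.

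## 2 Materials and methods

### 2.1 Notation

There are $K$ axes, indexed by $\ell$, with lengths $d_\ell$ and $d=\max_\ell d_\ell$. A *modality* $\gamma$ is a nonempty set of axes carrying a data tensor $\mathcal X^\gamma$. Every axis lies in some modality. The *layout* records which axes lie in which modalities, but not their lengths. The total number of nonzero data entries is $\mathrm{nnz}$. Put

$$D^\gamma=\prod_{\ell\in\gamma}d_\ell,\quad D=\sum_\gamma D^\gamma,\quad \pi^\gamma=\frac{D^\gamma}{D},\quad w_\ell=\sum_{\gamma\ni\ell}\pi^\gamma,\quad N_\ell=\frac{Dw_\ell}{d_\ell},$$

and $\pi_{\min}=\min_\gamma\pi^\gamma$.

Unfold every tensor containing axis $\ell$ along that axis, and concatenate the results into a $d_\ell\times N_\ell$ matrix $X_\ell$. For a ridge parameter $\rho\ge0$, define

$$S_\ell=X_\ell X_\ell^T,\qquad C_\ell=S_\ell/N_\ell+\rho I .$$

Let $s_\ell$ be the list of eigenvalues of $C_\ell$ in decreasing order. We treat a list indexed by axis $\ell$ as a random variable by drawing its index $i_\ell$ uniformly, independently for each axis. The *excess function* (or stop-loss transform) of axis $\ell$ is

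$$H_\ell(t)=\mathbb E(s_\ell-t)_+ .$$

It is convex, nonincreasing and 1-Lipschitz, and it is strictly decreasing wherever it is positive.

The space of *shifts* is

$$G=\Big\{c\in\mathbb R^K:\ \sum_{\ell\in\gamma}c_\ell=0\text{ for all }\gamma\Big\}.$$

For $c\in G$, replacing each $\Psi_\ell$ by $\Psi_\ell+c_\ell I$ changes no Kronecker sum and no edge. For matrices, $\|\cdot\|$ is the operator norm.

#### 2.1.1 Simplified notation

For a single $d_1\times d_2$ matrix $X$ with $d_1\ge d_2$, all the weights $\pi^\gamma$ and $w_\ell$ equal 1, the space $G$ is spanned by $(1,-1)$, and

$$C_1=XX^T/d_2+\rho I,\qquad C_2=X^TX/d_1+\rho I .$$

### 2.2 Assumptions

The data need not be drawn from the model. Theorems 2 and 3 use the following two assumptions.

**Assumption 1.** The layout is fixed. Constants in $O(\cdot)$ and $\lesssim$ may depend on it.

**Assumption 2.** We know numbers $\mu>0$ and $\kappa$, with $\mu\ge\rho$, such that $C_\ell\succeq\mu I$ and every diagonal entry of $C_\ell$ is at most $\kappa\mu$, for all $\ell$.

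If $\rho>0$ and every row of every $X_\ell$ has mean square at most $\sigma^2$, then Assumption 2 holds with $\mu=\rho$ and $\kappa=1+\sigma^2/\rho$. The largest eigenvalue of $C_\ell$ may still be of order $d_\ell$.

We rescale so that $\mu=1$. For a single matrix with $d_1>d_2$, this forces $\rho=1$. Hence, for every single matrix,

$$s_{1i}=1+\frac{d_1}{d_2}(s_{2i}-1)\quad(i\le d_2),\qquad s_{1i}=1\quad(i>d_2).\tag{1}$$

We do not assume low rank, sparse graphs, or a positive floor on the eigenvalues of $\Psi_\ell$. These are Assumptions 5, 3 and 4 of Andrew et al. (2024b).

### 2.3 The model

The modalities are independent centred Gaussians with precision matrices $\Omega^\gamma=\bigoplus_{\ell\in\gamma}\Psi_\ell$. Twice the negative log-likelihood, plus the ridge penalty $\rho\sum_\gamma\operatorname{tr}\Omega^\gamma$, equals

$$F(\Psi)=\sum_\ell N_\ell\operatorname{tr}(C_\ell\Psi_\ell)-\sum_\gamma\log\det\Omega^\gamma\tag{2}$$

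up to a constant. By an *MLE* we mean a minimiser of $F$ subject to $\Psi_\ell\succeq0$ and $\Omega^\gamma\succ0$. If every modality has an axis of its own, as in Examples 1 and 2, then a shift always achieves $\Psi_\ell\succeq 0$, so that constraint loses nothing.

### 2.4 Theory

Our first theorem describes the eigenvalues of the MLE along with its eigenvectors. The eigenvector part is due to Andrew et al. (2024a). The proof is in Appendix A.

**Theorem 1.** *An MLE exists if and only if every $C_\ell$ is positive definite, and then the matrices $\hat\Omega^\gamma$ are unique. Every MLE has the form*

$$\hat\Psi_\ell=\phi_\ell(C_\ell^{-1}),$$

*where $\phi_\ell:[0,\infty)\to[0,\infty)$ is convex, nondecreasing and 1-Lipschitz, with $\phi_\ell(0)=0$.*

*Explicitly, let $\lambda_k$ list the eigenvalues of $\hat\Psi_k$. Draw $\gamma\ni\ell$ with probability $\pi^\gamma/w_\ell$, and put $B_\ell=\sum_{k\in\gamma\setminus\{\ell\}}\lambda_k$. Then*

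$$f_\ell(x)=\mathbb E\frac1{x+B_\ell},\qquad \phi_\ell(u)=\inf\{x>0:\ uf_\ell(x)\le1\}.\tag{3}$$

We call the $\phi_\ell$ the *response functions*. They depend on all the eigenvalues of all the axes, but the next theorem shows that a coarse summary is enough.

Fix $0<\delta\le1$, and put $T=\kappa/\delta$ and $\eta=\delta^3/\kappa$. A *$\delta$-surrogate* is a family of decreasingly ordered lists $\tilde s_\ell\in[1,\infty)^{d_\ell}$, with $\mathbb E\tilde s_\ell=\mathbb Es_\ell$, whose excess functions $\tilde H_\ell$ satisfy one of the following:

- **(a)** $H_\ell(t)\le\tilde H_\ell(t)\le H_\ell(t-\eta)$ for all $\ell$ and all $t\le T$.
- **(b)** The dataset is a single matrix, the lists $\tilde s_1,\tilde s_2$ obey (1), and $H_2(t)\le\tilde H_2(t)\le H_2(t)+\eta$ for all $t\le T$.

**Theorem 2 (Stability).** *Take a $\delta$-surrogate, and let $\tilde\phi_\ell$ be the response functions of any MLE for the matrices $\operatorname{diag}(\tilde s_\ell)$. For every MLE $\hat\Psi$ of the actual data, there is a shift $c\in G$ with*

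$$\big\|\tilde\phi_\ell(C_\ell^{-1})-\hat\Psi_\ell-c_\ell I\big\|\lesssim(\delta/\pi_{\min})^{1/6}\qquad\text{for all }\ell .$$

The proof is in Appendix B. The bound involves neither the axis lengths nor the largest eigenvalues of the $C_\ell$. Moreover, there is always a surrogate with only $O(T/\eta)$ distinct values per axis (Lemma 7).

This leads to our main result, proved in Appendices C and D. The notation $\tilde O$ hides a polynomial in $\kappa$, $1/\varepsilon$, $1/\pi_{\min}$ and $\log(d/\xi)$ that depends only on the layout.

**Theorem 3.** *Let $\varepsilon,\xi\in(0,1/2)$. For a single matrix, put $h=1$. Otherwise put $h=\min\{r+1,d^{1/3}\}$, where $r$ is any known bound on the number of eigenvalues of each $C_\ell$ that exceed $\kappa$; the choice $r=d$ is always allowed.*

*There is a randomised algorithm that uses*

$$\tilde O(h\cdot\mathrm{nnz}+h^2d)\ \text{time}\qquad\text{and}\qquad O(\mathrm{nnz})+\tilde O(hd)\ \text{memory}$$

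*and, with probability at least $1-\xi$, returns:*

1. *polynomials $p_\ell$ of degree $O(1/\varepsilon)$ such that*
$$\Big\|\bigoplus_{\ell\in\gamma}p_\ell(C_\ell^{-1})-\hat\Omega^\gamma\Big\|\le\varepsilon\qquad\text{for all }\gamma;$$
2. *for each axis, an explicit matrix with $O(\varepsilon^{-2})$ nonzeros per row that matches every off-diagonal entry of $\hat\Psi_\ell$ to within $\varepsilon$.*

Since $\|\hat\Omega^\gamma\|\ge\pi_{\min}/\kappa$ (Appendix A), the same complexity bounds hold for relative error in operator norm.

## 3 Algorithm

The algorithm has five steps.

1. Build a fast linear map that approximates each $C_\ell^{-1}$.
2. Estimate the excess functions on a grid by randomised trace estimation. For a single matrix, only $H_2$ is needed.
3. Turn the estimates into a surrogate with few distinct values.
4. Fit the model to the surrogate, and approximate its response functions by polynomials $p_\ell$.
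5. Multiply $p_\ell(C_\ell^{-1})$ by a small set of hashed vectors, and decode the large entries of each row.

Steps 1, 2 and 5 use established tools. Step 1 is randomised Gauss–Seidel (Leventhal and Lewis, 2010), treated as a linear operator as in Kelner et al. (2013). Step 2 combines the estimator of Hutchinson (1989) with Hutch++ (Meyer et al., 2021). It is related to spectrum estimation through linear solves (Musco et al., 2018) and through deflation (Bhattacharjee et al., 2024). Step 5 is CountSketch (Charikar et al., 2002) with bit tests (Cormode and Muthukrishnan, 2005), an approach applied to matrix products by Pagh (2013).

Theorem 2 justifies steps 3 and 4. Theorem 1 justifies step 5: it gives $\|\hat\Psi_\ell\|\le1$, so a row has at most $\varepsilon^{-2}$ entries of magnitude $\varepsilon$ or more, whatever the true graph is.

## 4 Implementation

We count arithmetic operations and comparisons on real numbers, and allow uniform and Gaussian sampling at unit cost. The data are given as lists of nonzero entries. One sort per axis provides access to the rows of $X_\ell$ and labels its nonzero columns.

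## 5 Results

### 5.1 Scalability

The table compares methods on a single matrix whose longer axis has length $d$. The GmGM rows omit the cost of the eigenvalue iterations.

| Method | Time | Memory | Output |
|---|---|---|---|
| TeraLasso, EiGLasso | $O(d^3)$ per iteration | $O(d^2)$ | $\ell_1$-penalised MLE |
| GmGM | $O(d^3)$ | $O(d^2)$ | MLE |
| Rank-$r$ GmGM | $O(rd^2)$ | $O(\mathrm{nnz}+rd)$ | Truncation, with no error bound |
| Theorem 3 | $\tilde O(\mathrm{nnz}+d)$ | $O(\mathrm{nnz})+\tilde O(d)$ | MLE to within $\varepsilon$ |

Fast matrix multiplication lowers the exponent 3, but any method that forms or scans a $d\times d$ matrix needs $\Omega(d^2)$ time.

By Theorem 1, the nonsingular model has no MLE on a non-square matrix unless $\rho>0$. Andrew et al. (2024b) instead use a singular Gaussian. Without truncation, this amounts to fitting (2) after restricting each axis to the range of $S_\ell$.

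Our algorithm also handles that estimator, with no ridge, when $X$ has full column rank. The restricted data are then the square matrix $S_2^{1/2}$, so both axes have $C=S_2/d_2$, to which Assumption 2 is applied. Steps 1 to 4 access $C$ through $X^T$. The gene and cell matrices passed to step 5 are $p_2(C^{-1})$ and $XS_2^{-1}p_1(C^{-1})X^T$.

### 5.2 Comparison with truncation

Truncation can fail even when half of all components are kept.

**Proposition 1.** *For every even $d$, there is a $d\times d$ dataset with $\rho=0$ and $\kappa=7$ whose MLE networks are perfect matchings with edge weight $-1/24$. Every positive semidefinite matrix built from $r\le d/2$ leading eigenvectors of the Gram matrix is in error by at least $1/24$ on every one of these edges.*

The polynomial degree in Theorem 3 has the best possible order.

**Proposition 2.** *If degree $m$ suffices in Theorem 3(1) for all square matrices with $\kappa=2$, then $m+1\gtrsim1/\varepsilon$.*

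Both propositions are proved in Appendix E.

## 6 Discussion

Multi-axis models can be made scalable without discarding any part of the spectrum. For a single matrix, at fixed $\kappa$ and accuracy, fitting the model and listing its edges costs only polylogarithmically more than reading the data.

The results have limits. The hidden polynomial is large, since our proof takes $\eta$ of order $\varepsilon^{18}$, and we make no claim about practical speed. We do not know whether the factor $h$ is necessary for tensors or shared axes. We do not treat $\ell_1$ penalties, or rank transformations applied separately to each axis. Finally, our bounds measure distance to the MLE, and the statistical error of the MLE is a separate question.

## A The form of the maximum likelihood estimator

*Proof of Theorem 1.* If $C_\ell v=0$ for some $v\ne0$, then adding $tvv^T$ to $\Psi_\ell$ sends $F$ to $-\infty$ as $t\to\infty$. If instead every $C_\ell\succeq\mu I$ for some $\mu>0$, then

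$$F\ge\sum_\gamma(\mu\operatorname{tr}\Omega^\gamma-\log\det\Omega^\gamma).$$

On a sublevel set of $F$, the eigenvalues of each $\Omega^\gamma$ therefore stay in a compact subset of $(0,\infty)$. Also $\|\Psi_\ell\|\le\|\Omega^\gamma\|$ for $\ell\in\gamma$. So the sublevel set is compact and a minimiser exists. Strict convexity of $-\log\det$ makes the $\hat\Omega^\gamma$ unique.

Fix a minimiser, and hold all axes other than $\ell$ at their optimal values. Up to a constant,

$$F/N_\ell=\operatorname{tr}(C_\ell\Psi_\ell)-\mathbb E\log\det(\Psi_\ell+B_\ell I).$$

This function is strictly convex, with gradient $C_\ell-f_\ell(\Psi_\ell)$. By (3), for every $s>0$,

$$x=\phi_\ell(1/s)\quad\text{satisfies}\quad f_\ell(x)\le s,\ \text{ with equality if }x>0.\tag{4}$$

In particular, $x=0$ occurs only if $B_\ell>0$ surely. Hence $\Psi=\phi_\ell(C_\ell^{-1})$ is feasible. By (4), the gradient at $\Psi$ is positive semidefinite and its product with $\Psi$ is zero. These are the optimality conditions on the semidefinite cone, so $\hat\Psi_\ell=\Psi$.

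Write $m_k=\mathbb E(x+B_\ell)^{-k}$ for $x>0$. By Cauchy–Schwarz,

$$(1/f_\ell)'=\frac{m_2}{m_1^2}\ge1,\qquad (1/f_\ell)''=\frac{2(m_2^2-m_1m_3)}{m_1^3}\le0 .$$

The function $\phi_\ell$ is the inverse of $1/f_\ell$, extended by zero on $[0,1/f_\ell(0+)]$. It is therefore convex, nondecreasing and 1-Lipschitz, with $\phi_\ell(0)=0$. ∎

From now on we order the eigenvalues so that $\lambda_\ell=\phi_\ell(1/s_\ell)$. Under Assumption 2 they lie in $[0,1]$. Put $\omega^\gamma=\sum_{\ell\in\gamma}\lambda_\ell$. The definition of $B_\ell$ gives, for any function $v$ of $i_\ell$,

$$w_\ell\,\mathbb E[vf_\ell(\lambda_\ell)]=\sum_{\gamma\ni\ell}\pi^\gamma\,\mathbb E[v/\omega^\gamma].\tag{5}$$

Taking $v=1$ and using (4) gives $\pi^\gamma\mathbb E[1/\omega^\gamma]\le\mathbb Es_\ell\le\kappa$. Hence $\|\hat\Omega^\gamma\|\ge\pi_{\min}/\kappa$.

## B Stability

We first show that the true and surrogate eigenvalues agree on average, up to a shift. This alone does not prove Theorem 2. A response function is cut off at zero, and a shift moves the cut-off, which could change the fitted values at a few large eigenvalues. Lemmas 2 and 3 show that, on any axis where the shift is large, no true eigenvalue lies beyond either cut-off.

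Tildes denote surrogate quantities, for which (4) and (5) also hold. True and surrogate lists use the same random indices. Put

$$\theta=(\delta/\pi_{\min})^{1/6}.$$

We may assume that $\theta$ is below a small constant, since otherwise Theorem 2 holds with $c=0$. Then $\eta\le\theta$ and $1/\theta\le T$.

In case (b), define $j(t)=t$ for $t\le1$, and $j(t)=1+(d_2/d_1)(t-1)$ for $t\ge1$. Equation (1) gives

$$H_1=H_2\circ j,\qquad\tilde H_1=\tilde H_2\circ j,\qquad j(t)\le t.\tag{6}$$

Thus, in both cases (a) and (b), we have $0\le\tilde H_\ell-H_\ell\le\eta$ on $(-\infty,T]$ for every axis.

**Lemma 1.** *There is $c\in G$ such that $\mathbb E|\tilde\lambda_\ell-\lambda_\ell-c_\ell|\lesssim\theta^3$ for all $\ell$.*

*Proof.* Fix an axis and drop its subscript. Both lists are sorted, so

$$\mathbb E|\min(s,T)-\min(\tilde s,T)|=\int_1^T|\mathbb P(s>t)-\mathbb P(\tilde s>t)|\,dt .$$

The average of $\mathbb P(s>\cdot)$ over $[t-\delta,t]$ is $(H(t-\delta)-H(t))/\delta$. As a function of $t$, it is at distance $\delta/2$ from $\mathbb P(s>t)$ in $L^1(\mathbb R)$. The same holds for $\tilde s$, and the two averages differ by at most $\eta/\delta$ for $t\le T$. So the integral is at most $\delta+T\eta/\delta=2\delta$.

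Each of $s$ and $\tilde s$ exceeds $T$ with probability at most $\kappa/T=\delta$. Therefore

$$\mathbb E\min(|s_\ell-\tilde s_\ell|,1)\le4\delta.\tag{7}$$

Let $v_\ell=(\tilde\lambda_\ell-\lambda_\ell)\mathbf 1\{|s_\ell-\tilde s_\ell|\le1\}$. By (4),

$$v_\ell\,(s_\ell-f_\ell(\lambda_\ell))\ge0\ge v_\ell\,(\tilde s_\ell-\tilde f_\ell(\tilde\lambda_\ell)).$$

Subtract, take expectations, and sum with weights $w_\ell$. By (5) and (7),

$$\sum_\gamma\pi^\gamma\,\mathbb E\Big[\Big(\sum_{\ell\in\gamma}v_\ell\Big)\Big(\frac1{\omega^\gamma}-\frac1{\tilde\omega^\gamma}\Big)\Big]\le\sum_\ell w_\ell\,\mathbb E[v_\ell(s_\ell-\tilde s_\ell)]\le4K\delta .$$

When all the indicators equal 1, the integrand on the left is

$$\frac{(\tilde\omega^\gamma-\omega^\gamma)^2}{\omega^\gamma\tilde\omega^\gamma}\ge\frac{(\tilde\omega^\gamma-\omega^\gamma)^2}{K^2}.$$

The complementary event has probability at most $4K\delta$, by (7). On that event, $\sum_{\ell\in\gamma}v_\ell=\tilde a-a$ with $0\le a\le\omega^\gamma$ and $0\le\tilde a\le\tilde\omega^\gamma$, so the integrand is at least $-2$. Since $|\tilde\omega^\gamma-\omega^\gamma|\le K$, we obtain

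$$\sum_\gamma\pi^\gamma\,\mathbb E(\tilde\omega^\gamma-\omega^\gamma)^2\le16K^3\delta .$$

Let $b_\ell=\mathbb E(\tilde\lambda_\ell-\lambda_\ell)$. Independence of the indices gives

$$\mathbb E(\tilde\omega^\gamma-\omega^\gamma)^2=\Big(\sum_{\ell\in\gamma}b_\ell\Big)^2+\sum_{\ell\in\gamma}\operatorname{Var}(\tilde\lambda_\ell-\lambda_\ell).$$

Every term on the right is thus $O(\theta^6)$. It follows that $b$ is within $O(\theta^3)$ of its orthogonal projection onto $G$, which we take as $c$. ∎

Fix this $c$. Since $|b_\ell|\le1$, we have $|c_\ell|\le2$. For real $x$, define

$$R_\ell(x)=\mathbb E\frac1{\max(x+B_\ell,\theta)},$$

and define $\tilde R_\ell$ likewise. The function $R_\ell$ is nonincreasing. It is at most $f_\ell$ on $[0,\infty)$ and equals $f_\ell$ on $[\theta,\infty)$.

Because $\sum_{k\in\gamma\setminus\{\ell\}}c_k=-c_\ell$, Lemma 1 gives $\mathbb E|\tilde B_\ell+c_\ell-B_\ell|\lesssim\theta^3$, where both variables use the same draw of $\gamma$. The map $y\mapsto1/\max(y,\theta)$ is $\theta^{-2}$-Lipschitz. So there is a constant $A_0$ with

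$$|\tilde R_\ell(x+c_\ell)-R_\ell(x)|\le A_0\theta\qquad(x\in\mathbb R).\tag{8}$$

Put $L=(K+2)^2$. Since $0\le B_\ell\le K-1$,

$$R_\ell(x)-R_\ell(y)\ge(y-x)/L\qquad(\theta\le x\le y\le3),\tag{9}$$

and the same holds for $\tilde R_\ell$.

**Lemma 2 (Conservation law).** *There are numbers $t_\ell\in[R_\ell(\theta),R_\ell(0)]$ and $t'_\ell\in[\tilde R_\ell(\theta)-\eta,\tilde R_\ell(0)]$ such that, for every $g\in G$,*

$$\sum_\ell g_\ell w_\ell H_\ell(t_\ell)=\sum_\ell g_\ell w_\ell H_\ell(t'_\ell)=0 .$$

*Proof.* At every index,

$$(s_\ell-R_\ell(0))_+\le s_\ell-R_\ell(\lambda_\ell)\le(s_\ell-R_\ell(\theta))_+ .$$

The left inequality follows from (4) and monotonicity. For the right one, the middle term vanishes when $\lambda_\ell\ge\theta$, and monotonicity applies otherwise. By continuity of $H_\ell$, some $t_\ell\in[R_\ell(\theta),R_\ell(0)]$ has $H_\ell(t_\ell)=\mathbb E[s_\ell-R_\ell(\lambda_\ell)]$.

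Computing $\operatorname{tr}C_\ell$ from the data, and arguing as for (5), gives

$$w_\ell H_\ell(t_\ell)=\sum_{\gamma\ni\ell}\pi^\gamma\Big(\frac{\|\mathcal X^\gamma\|_F^2}{D^\gamma}+\rho-\mathbb E\frac1{\max(\omega^\gamma,\theta)}\Big).$$

Each summand depends only on $\gamma$. So the vector $(w_\ell H_\ell(t_\ell))_\ell$ is orthogonal to $G$, which is the first identity.

The surrogate has the same means. The same argument therefore gives $\tilde t_\ell\in[\tilde R_\ell(\theta),\tilde R_\ell(0)]$ with $\sum_\ell g_\ell w_\ell\tilde H_\ell(\tilde t_\ell)=0$ for all $g\in G$. Note that $\tilde t_\ell\le1/\theta\le T$.

In case (a), continuity gives $t'_\ell\in[\tilde t_\ell-\eta,\tilde t_\ell]$ with $H_\ell(t'_\ell)=\tilde H_\ell(\tilde t_\ell)$, as required.

In case (b), the surrogate identity reads $\tilde H_2(j(\tilde t_1))=\tilde H_2(\tilde t_2)$, by (6). Either the two arguments coincide or both values are zero. Since $0\le H_2\le\tilde H_2$ at these arguments, either alternative gives $H_2(j(\tilde t_1))=H_2(\tilde t_2)$. So $t'=\tilde t$ works. ∎

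**Lemma 3.** *There is a constant $A_2$ such that, if $|c_\ell|\ge A_2\theta$, then every eigenvalue of $C_\ell$ is at most $\min(R_\ell(0),\tilde R_\ell(0))$.*

*Proof.* Put $A_1=1+L(A_0+2)$. If $c_k\ge A_1\theta$, then (9) and (8) give

$$t'_k\ge\tilde R_k(c_k)+(A_0+2)\theta-\eta\ge R_k(0)+\theta>t_k .$$

If $c_k\le-A_1\theta$, they give

$$t_k\ge R_k(-c_k)+(A_0+2)\theta\ge\tilde R_k(0)+2\theta>t'_k .$$

Thus $t'_k-t_k$ is nonzero and has the sign of $c_k$ whenever $|c_k|\ge A_1\theta$.

Call a nonzero vector of $G$ *elementary* if its support is minimal. Up to scale, there are finitely many such vectors. By Rockafellar (1969), $c$ is a sum of at most $K$ elementary vectors $g$, each satisfying $g_kc_k>0$ wherever $g_k\ne0$. Each summand has $|g_k|\le|c_k|$ for all $k$, and some summand $g$ has $|g_\ell|\ge|c_\ell|/K$.

The ratios between nonzero entries of an elementary vector are bounded in terms of the layout. So, for $A_2$ large enough, $|c_k|\ge A_1\theta$ throughout the support of this $g$. Lemma 2 gives

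$$\sum_kg_kw_k\big(H_k(t_k)-H_k(t'_k)\big)=0 .$$

Every term is nonnegative, because $H_k$ is nonincreasing and $g_k$, when nonzero, has the sign of $t'_k-t_k$. Hence $H_\ell(t_\ell)=H_\ell(t'_\ell)$. Since $t_\ell\ne t'_\ell$, both values must be zero. Every eigenvalue of $C_\ell$ is therefore at most $\min(t_\ell,t'_\ell)\le\min(R_\ell(0),\tilde R_\ell(0))$. ∎

*Proof of Theorem 2.* Let $s$ be an eigenvalue of $C_\ell$, and put $x=\phi_\ell(1/s)$ and $\tilde x=\tilde\phi_\ell(1/s)$. We show that $\tilde x-x-c_\ell\lesssim\theta$.

This is immediate if $\tilde x<\theta$ and $|c_\ell|<A_2\theta$. In every other case,

$$s\le\tilde R_\ell(\tilde x-\theta).$$

Indeed, if $\tilde x\ge\theta$, then $s=\tilde R_\ell(\tilde x)$ by (4). If $\tilde x<\theta$ and $|c_\ell|\ge A_2\theta$, then $s\le\tilde R_\ell(0)$ by Lemma 3.

Put $y=\tilde x-\theta-c_\ell\le3$. If $y<x+\theta$, we are done. Otherwise (8), (9) and (4) give

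$$s-A_0\theta\le R_\ell(y)\le R_\ell(x+\theta)-\frac{y-x-\theta}{L}\le s-\frac{y-x-\theta}{L}.$$

So $y\le x+(1+LA_0)\theta$, as required.

Exchanging $(x,R_\ell)$ with $(\tilde x,\tilde R_\ell)$, and replacing $c_\ell$ by $-c_\ell$, proves the opposite inequality. The matrices $\hat\Psi_\ell$ and $\tilde\phi_\ell(C_\ell^{-1})$ are both functions of $C_\ell$, so the operator norm bound follows. ∎

## C Computing with the Gram matrices

We fix an axis, drop its subscript, and write $d$ for its length. "With high probability" means that the failure probability can be reduced to any $\xi'$ at a cost polylogarithmic in $d/\xi'$. Tolerances $\zeta$ will be inverse polynomials in $d$, $\kappa$, $1/\varepsilon$ and $1/\pi_{\min}$, and $\delta$ will be of order $\pi_{\min}\varepsilon^6$. Thus $\log(1/\zeta)$, $T$ and $1/\eta$ are all $\tilde O(1)$.

For symmetric matrices $U,V$ and a Lipschitz function $p$ on an interval containing their spectra,

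$$\|p(U)-p(V)\|_F\le\operatorname{Lip}(p)\,\|U-V\|_F.\tag{10}$$

To see this, multiply both differences by an eigenvector of $U$ on the left and an eigenvector of $V$ on the right.

**Lemma 4.** *With high probability, we can construct a symmetric linear map $W$ with $0\preceq W\preceq I$ and $\|W-C^{-1}\|_F\le\zeta$. Applying $W$ to a vector takes $\tilde O(\mathrm{nnz}+d)$ time and $O(\mathrm{nnz})+\tilde O(d)$ memory.*

*Proof.* Draw and store $n$ independent uniform indices. Given $b$, start at $y=0$ and apply the update

$$y_i\leftarrow y_i+(b-Cy)_i/C_{ii}$$

along the stored sequence, and then along its reversal. Call the result $Wb$.

An update multiplies $C^{1/2}(y-C^{-1}b)$ by the orthogonal projection $P_i=I-C^{1/2}e_ie_i^TC^{1/2}/C_{ii}$. If $M$ is the product of the projections in the forward pass, then

$$W=C^{-1/2}(I-M^TM)C^{-1/2}.$$

Hence $0\preceq W\preceq I$ and $\|W-C^{-1}\|_F\le\|M\|_F^2$.

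Assumption 2 gives $\mathbb EP_i\preceq I-C/(\kappa d)\preceq(1-1/(\kappa d))I$. Therefore $\mathbb E\|M\|_F^2\le de^{-n/(\kappa d)}$, and $n=\tilde O(d)$ suffices by Markov's inequality.

By maintaining $X^Ty$ on the nonzero columns of $X$, we perform an update in time proportional to one plus the number of nonzeros in row $i$. A Chernoff bound shows that, with high probability, each index occurs $\tilde O(1)$ times. ∎

**Lemma 5.** *Let $a=\eta/4$ and $t\in[1,T]$. With high probability, we can compute a number $y$ such that:*

- *(a) $H(t)\le y\le H(t-3a)$, using $\tilde O(h)$ products with $W$ and $C$ and $\tilde O(h^2d)$ further operations, where $h=\min\{r+1,d^{1/3}\}$;*
- *(b) $H(t)\le y\le H(t)+3a$, using $\tilde O(1)$ products and $\tilde O(d)$ further operations.*

*Proof.* **A polynomial filter.** Put $t_0=t-2a>0$. The points $1/(t_0+a)$ and $1/t_0$ are at least $a/T^2$ apart; let $u_0$ be their midpoint. On $[0,1]$, define

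$$\chi(u)=\mathbb P(\operatorname{Bin}(m,u)\le mu_0).$$

This polynomial has degree at most $m$, takes values in $[0,1]$, and is $m$-Lipschitz. By Hoeffding's inequality, some $m=O(T^4a^{-2}\log(1/\zeta))$ ensures that $\chi(1/s)\le\zeta$ for $1\le s\le t_0$, and $\chi(1/s)\ge1-\zeta$ for $s\ge\max(1,t_0+a)$.

For $s\ge1$, let

$$\alpha(s)=\begin{cases}0,&s\le t_0,\\(s-t_0)\chi(1/s)^2,&t_0<s<t_0+a,\\s-t_0,&s\ge t_0+a.\end{cases}$$

The symmetric matrix $Z=\chi(W)(C-t_0I)\chi(W)$ can be applied using $\tilde O(1)$ products. By (10) and $\|C\|\le\kappa d$,

$$\|Z-\alpha(C)\|\le2(m+1)\zeta(\kappa d+T)\le\frac{a}{20d}$$

for a suitable $\zeta$. In particular, $Z-\alpha(C)$ has Frobenius norm and absolute trace at most $a/20$.

**The accuracy needed for (a).** Let $\alpha_1\ge\dots\ge\alpha_d$ be the eigenvalues of $\alpha(C)$, and put $\beta=\sum_i\min(\alpha_i,a)$. It suffices to find $z$ with

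$$|z-\operatorname{tr}\alpha(C)|\le\beta+a/2.\tag{11}$$

Indeed, checking the three ranges of $s$ shows that

$$\alpha-\min(\alpha,a)=(s-t_0-a)_+,\qquad\alpha+\min(\alpha,a)\le(s-t_0+a)_+ .$$

So (11) gives $dH(t-a)-a\le z-a/2\le dH(t-3a)$. If $H(t)>0$, then some eigenvalue exceeds $t$, and so $dH(t-a)-a\ge dH(t)$. Thus $y=(z-a/2)_+/d$ satisfies (a).

**Two estimators.** Fix an integer $q\ge2$. If $2q+1>d$, we compute $\operatorname{tr}Z$ exactly with $d$ products, and use it as both $z_1$ and $z_2$ below. So assume $2q+1\le d$.

Hutchinson's estimator averages $g^TUg$ over $q$ standard Gaussian vectors. For symmetric $U$, it has mean $\operatorname{tr}U$ and variance $2\|U\|_F^2/q$.

Let $P$ be the orthogonal projection onto the range of $Z$ times a $d\times(2q+1)$ Gaussian matrix. Theorem 10.5 of Halko et al. (2011) gives

$$\mathbb E\|(I-P)Z\|_F\le\sqrt2\,\|Z-Z_q\|_F,$$

where $Z_q$ is a best rank-$q$ approximation to $Z$. Let $z_1$ be $\operatorname{tr}(PZP)$ plus Hutchinson's estimate for $(I-P)Z(I-P)$. This takes $O(q)$ products with $Z$ and $O(dq^2)$ other operations. Its mean absolute error is at most $2q^{-1/2}\|Z-Z_q\|_F$.

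Let $z_2$ be $\operatorname{tr}C$, which we read from the data, minus Hutchinson's estimate for $C-Z$. Since $0\le s-\alpha(s)\le T$, we have $\|C-Z\|\le2T$. So the mean absolute error of $z_2$ is at most $3T\sqrt{d/q}$.

Replace each estimator by a median of independent repetitions. With high probability, each error is then at most four times its bound on the mean:

$$|z_1-\operatorname{tr}Z|\le\frac8{\sqrt q}\Big(\sum_{i>q}\alpha_i+\frac a{20}\Big),\qquad|z_2-\operatorname{tr}Z|\le12T\sqrt{d/q}.\tag{12}$$

**Proof of (a).** We always take $q\ge(8\kappa/a)^2$. If $\alpha_{q+1}\le\kappa$, then $\sum_{i>q}\alpha_i\le\kappa\beta/a$. So (12) gives $|z_1-\operatorname{tr}Z|\le\beta+2a/5$, which implies (11). Because $\alpha(s)\le s$, this case applies whenever $q\ge r$. That settles $h=r+1$.

For $h=d^{1/3}$, also take $q\ge(24T/a)^{2/3}d^{1/3}$. By (12), the interval $[z_2-qa/2,\ z_2+qa/2]$ contains $\operatorname{tr}Z$. Let $z$ be the point of this interval nearest to $z_1$. Then

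$$|z-\operatorname{tr}Z|\le\min(|z_1-\operatorname{tr}Z|,\ qa).$$

If $\alpha_{q+1}\le\kappa$, the first bound gives (11). Otherwise $\beta\ge qa$, and the second bound gives (11).

**Proof of (b).** Take $q=\lceil(48T/a)^2\rceil$. By (12), $|z_2-\operatorname{tr}\alpha(C)|\le ad/2$. Also $H(t)\le\operatorname{tr}\alpha(C)/d\le H(t)+2a$. Hence $y=z_2/d+a/2$ satisfies (b). ∎

**Lemma 6.** *Let $Z$ be a $d\times d$ matrix with $\|Z\|\le2$. Using $\tilde O(1)$ products with $Z$ and $\tilde O(d)$ further operations, we can find, with high probability, a matrix with at most $16/\varepsilon^2$ nonzeros per row that is entrywise within $\varepsilon$ of $Z$.*

*Proof.* Label the columns by strings of $k=\lceil\log_2d\rceil$ bits. Independently give each column a uniform random sign and one of $n=\lceil256(2k+1)/\varepsilon^2\rceil$ uniform random buckets. For each bucket, compute the signed sum of its columns. Also compute the $2k$ partial sums obtained by fixing the value of one bit. Each sum is one product with $Z$.

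Fix $(i,j)$, and consider row $i$ of the $2k+1$ sums for the bucket of $j$. In each sum, the columns other than $j$ contribute noise of mean zero and variance at most $4/n$. By Chebyshev's inequality, with probability at least $3/4$ all these noises are smaller than $\varepsilon/4$ in magnitude.

On that event, the bucket sum, multiplied by the sign of $j$, estimates $Z_{ij}$ to within $\varepsilon/4$. If also $|Z_{ij}|>\varepsilon$, then choosing the partial sum of larger magnitude for each bit spells out $j$. We decode one candidate in this way from every row and bucket.

Repeat the procedure logarithmically many times, and estimate each candidate by the median over repetitions. With high probability, all $d^2$ medians are accurate to $\varepsilon/4$, and every entry of magnitude above $\varepsilon$ is a candidate. Only the medians of candidates are actually computed.

Keep the candidates whose estimates have magnitude at least $3\varepsilon/4$. This retains every entry of magnitude above $\varepsilon$. Every retained entry has $|Z_{ij}|\ge\varepsilon/2$, and a row has at most $16/\varepsilon^2$ of these. ∎

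## D Building and fitting the surrogate

**Lemma 7.** *The estimates of Lemma 5 at the grid points $1+a,1+2a,\dots$ in $[1,T]$ yield, in $\tilde O(1)$ time, a $\delta$-surrogate with $O(T/\eta)$ distinct values per axis, listed with their multiplicities.*

*Proof.* Fix an axis, and put $s_*=\kappa d+T$. Consider the points $(t,y)$ given by Lemma 5, together with $(1,H(1))$ and $(s_*,0)$. The value $H(1)=\operatorname{tr}C/d-1$ is known exactly. All these points lie on or above the graph of $H$, and the two endpoints lie on it.

Let $\bar H$ be their lower convex hull on $[1,s_*]$, extended by $H$ outside that interval. Then $\bar H\ge H$, and $\bar H$ is convex, with slope $-1$ to the left of $1$ and value $0$ to the right of $s_*$. So $\bar H$ is the excess function of a probability law on $[1,s_*]$ with mean $\mathbb Es$ and $O(T/\eta)$ atoms.

Comparing $t\le T$ with the grid point just below it gives $\bar H(t)\le H(t-4a)$ in case (a), and $\bar H(t)\le H(t)+4a$ in case (b). Recall that $4a=\eta$.

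Split this law into $d$ consecutive quantile cells of mass $1/d$, and let $\tilde s_1\ge\dots\ge\tilde s_d$ be their means. This list has the correct mean and $O(T/\eta)$ distinct values. Jensen's inequality gives $\tilde H\le\bar H$. For $1\le k\le d$,

$$\frac1d\sum_{i\le k}s_i=\min_t\Big(\frac{kt}d+H(t)\Big)\le\min_t\Big(\frac{kt}d+\bar H(t)\Big)=\frac1d\sum_{i\le k}\tilde s_i .$$

Since $H(t)=\max_{0\le k\le d}\frac1d\sum_{i\le k}(s_i-t)$, it follows that $H\le\tilde H$.

In case (a), do this for every axis. In case (b), do it for axis 2 and define the list for axis 1 by (1). ∎

**Lemma 8.** *For this surrogate, we can find in $\tilde O(1)$ time nonnegative lists $\lambda'_\ell$, each with $\tilde O(1)$ distinct values, whose functions (3) are uniformly within $O(\sqrt{D\zeta})$ of the response functions of some exact surrogate MLE.*

*Proof.* By Theorem 1, equal values of $\tilde s_\ell$ receive equal fitted eigenvalues, all in $[0,1]$. So it suffices to minimise

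$$J(\lambda)=\sum_\ell w_\ell\,\mathbb E[\tilde s_\ell\lambda_\ell]-\sum_\gamma\pi^\gamma\,\mathbb E\log\sum_{\ell\in\gamma}\lambda_\ell$$

with one variable in $[0,2]$ for each distinct value. This convex function has $\tilde O(1)$ variables and $\tilde O(1)$ terms.

Let $\tilde\lambda$ be a minimiser. Increasing each coordinate by at most $\zeta/(K\kappa)$ raises $J$ by at most $\zeta$, so the $\zeta$-optimal points contain a cube of that side length. The ellipsoid method therefore finds a $\zeta$-optimal point $\lambda'$ in $\tilde O(1)$ time.

The second derivative of $-\log$ is at least $(2K)^{-2}$ on $(0,2K]$, and each tensor entry has weight $1/D$ in $J$. Hence every entry of $\omega'^\gamma-\tilde\omega^\gamma$ has magnitude at most $\tau=K\sqrt{8D\zeta}$. Varying one index at a time shows that $\lambda'_\ell-\tilde\lambda_\ell$ is uniformly within $2\tau$ of a constant $b_\ell$. The vector $b$ violates the linear system

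$$c\in G,\qquad c_\ell\ge-\min_i\tilde\lambda_{\ell i}\quad\text{for all }\ell$$

by $O(\tau)$. The system is feasible, since $c=0$ solves it.

Hoffman (1952) shows that the distance to the solution set of a feasible linear system is at most a constant times the violation, where the constant depends only on the coefficient matrix. Here that matrix depends only on the layout. So some solution $c$ is within $O(\tau)$ of $b$.

The lists $\tilde\lambda_\ell+c_\ell$ are nonnegative and have the same Kronecker sums as $\tilde\lambda$. They also give the same linear term in $J$, because $(w_\ell\mathbb E\tilde s_\ell)_\ell$ is orthogonal to $G$, as in Lemma 2. They therefore form an exact MLE within $O(\tau)$ of $\lambda'$.

Finally, by (3), changing $B_\ell$ by at most $O(\tau)$ at every index changes $\phi_\ell$ by at most $O(\tau)$ at every argument. ∎

*Proof of Theorem 3.* Take $\delta$ to be a sufficiently small constant times $\pi_{\min}\varepsilon^6$. Apply Lemmas 4, 5, 7 and 8, using case (b) for a single matrix and case (a) otherwise.

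The resulting response functions are 1-Lipschitz, vanish at zero, and can be evaluated by bisection. Jackson's theorem approximates a 1-Lipschitz function on $[0,1]$ to within $O(1/m)$ by a polynomial of degree $m$. The coefficients are explicit integrals, which quadrature evaluates to the required accuracy in $\tilde O(1)$ time.

Together with Theorem 2, this gives polynomials $p_\ell$ of degree $O(1/\varepsilon)$, bounded by 2 on $[0,1]$, and a shift $c\in G$ such that

$$\|p_\ell(C_\ell^{-1})-\hat\Psi_\ell-c_\ell I\|\le\frac{\varepsilon}{3K}\qquad\text{for all }\ell .$$

The shifts cancel in every Kronecker sum, which proves part 1.

By Markov's inequality for polynomials, $p_\ell$ is $O(\varepsilon^{-2})$-Lipschitz on $[0,1]$. So (10) gives $\|p_\ell(W_\ell)-p_\ell(C_\ell^{-1})\|\le\varepsilon/3$ for a suitable $\zeta$. Apply Lemma 6 to $p_\ell(W_\ell)$ with accuracy $\varepsilon/3$. The shift affects only the diagonal, which proves part 2.

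The algorithm makes $\tilde O(1)$ calls to the lemmas, so a union bound gives failure probability at most $\xi$. In total it uses $\tilde O(h)$ products with the $W_\ell$ and $C_\ell$, each costing $\tilde O(\mathrm{nnz}+d)$, and $\tilde O(h^2d)$ other operations. Apart from the data and the workspace of Lemma 4, it stores $\tilde O(hd)$ numbers. ∎

## E Proofs of the propositions

In both proofs we choose a positive definite matrix $C$, and set $X=\sqrt d\,C^{1/2}$ and $\rho=0$. Then $C_1=C_2=C$.

*Proof of Proposition 1.* Let

$$C=I_{d/2}\otimes\begin{pmatrix}7&2\\2&7\end{pmatrix},\qquad\Psi_1=\Psi_2=\frac1{24}\,I_{d/2}\otimes\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

On the eigenspaces where $C$ equals $9$ and $5$, the matrix $\Psi_\ell$ equals $1/24$ and $3/24$ respectively. We have $f_\ell(1/24)=(12+6)/2=9$ and $f_\ell(3/24)=(6+4)/2=5$. So the gradient of $F$ vanishes, and this pair is an MLE.

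Each of the leading $d/2$ eigenvectors of $C$, however ties are broken, is constant on every matched pair. A nonnegative combination of their outer products therefore has a nonnegative entry on every edge, where the MLE has $-1/24$. ∎

*Proof of Proposition 2.* Fix $n>m$. Let $C$ have eigenvalues $n/1,n/2,\dots,n/n$, together with $d-n$ ones. Choose an orthonormal basis in which $C$ has constant diagonal. For large $d$, Assumption 2 then holds with $\kappa=2$.

By symmetry and convexity, there is an MLE with $\hat\Psi_1=\hat\Psi_2$, and hence with a common response function $\phi$. The number $x_0=\phi(1)$ is positive, since $2x_0$ is an eigenvalue of $\hat\Omega$. By (4),

$$x_0=x_0f(x_0)=\mathbb E\frac{x_0}{x_0+B}=\frac12+O(n/d).$$

As $d\to\infty$, it follows that $f(x)\to1/(x+1/2)$ for every $x>0$. Therefore $\phi(u)\to(u-1/2)_+$.

If $p_1,p_2$ satisfy Theorem 3(1), then $p_1(u)+p_2(1)$ is within $\varepsilon+o(1)$ of $\max(u,1/2)$ at $u=1/n,2/n,\dots,1$. Polynomials of degree at most $m$ that are bounded at $m+1$ separated points have bounded coefficients. We may therefore take subsequential limits, first as $d\to\infty$ and then as $n\to\infty$. This gives a polynomial of degree at most $m$ that is within $\varepsilon$ of $\max(u,1/2)$ on all of $[0,1]$.

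Bernstein (1914) showed that the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $m$ has error at least a positive constant times $1/(m+1)$. Since $\max(u,1/2)=\tfrac12(u+\tfrac12+|u-\tfrac12|)$, the proposition follows. ∎
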